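# Linearly convergent Krasnoselski-Mann type algorithm for hierarchical fixed point and split monotone variational inclusion problems under Fredholm and Hölder conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugwunnadi, Haruna and Harbau proposed an inertial Krasnoselski-Mann type algorithm for finding a common solution of a hierarchical fixed point problem, a split monotone variational inclusion and a demimetric fixed point problem. We add a correction step which at most doubles the number of operator evaluations. The corrected sequence converges strongly in any real Hilbert space, provided that the two mappings of the hierarchical problem have a common fixed point or the lower one satisfies a Hölder error bound. If, moreover, the space is separable, the constraints satisfy a Fredholm type inequality and the whole problem satisfies a Hölder error bound, then the convergence is R-linear. The constants and exponents in these conditions need not be known, and the conditions hold for all consistent semialgebraic problems in finite dimensions. We also show that no deterministic method is superlinear on this class, and that neither of the last two conditions can be omitted.

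*Key words and phrases:* hierarchical fixed point problem, split monotone inclusion problem, demimetric mapping, linear convergence, Hölder error bound, Fredholm operator.

2020 *Mathematics Subject Classification:* 47H09, 47J25, 65K15.

## Introduction

Throughout, $H_1\ne\{0\}$ and $H_2$ are real Hilbert spaces and $\operatorname{Fix}T$ is the set of fixed points of a mapping $T$. Given nonexpansive $S,T:H_1\to H_1$, the hierarchical fixed point problem of A. Moudafi and P.-E. Maingé [19] is to

$$\text{find } x\in\operatorname{Fix}T\ \text{ such that }\ \langle x-Sx,u-x\rangle\ge0\quad\forall u\in\operatorname{Fix}T. \tag{1}$$

We write $\Theta$ for its solution set. A. Moudafi [17] approached (1) by the iteration

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big(\sigma_nSx_n+(1-\sigma_n)Tx_n\big).$$

G. Marino and H.-K. Xu [16] obtained strong convergence of a regularized iteration for (1) under a Hölder error bound for $T$.

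Let $A:H_1\to H_2$ be bounded and linear, $E,G$ maximal monotone, and $f,g$ inverse strongly monotone. The split monotone variational inclusion problem of A. Moudafi [18] is to

$$\text{find } x\in H_1\ \text{ such that }\ 0\in f(x)+E(x),\quad 0\in g(Ax)+G(Ax). \tag{2}$$

Its solution set is denoted by $\Omega$. K.R. Kazmi et al. [12] and D.-J. Wen [24] combined (1) with split problems. G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [23] added inertia and a demimetric mapping $W$, and considered

$$\Gamma=\Theta\cap\Omega\cap\operatorname{Fix}W.$$

Their scheme is Steps 1–3 of Algorithm 1 below. It uses a strongly monotone operator $F$, which singles out the point

$$p\in\Gamma,\qquad\langle Fp,u-p\rangle\ge0\quad\forall u\in\Gamma. \tag{3}$$

Theorem 1 of [23] asserts strong convergence and gives no rate. Its proof uses $Sp=p$ (see (16) and (28) there), and without this equality the statement can fail (Example 1).

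For Krasnoselski-Mann type iterations, linear rates are known under Lipschitz error bounds [7] and polynomial rates under Hölder error bounds [5]. The limit in those results is an unspecified fixed point. For methods which select a solution, polynomial rates were recently proved by P. Barros et al. [1], R.I. Boţ et al. [6] and D. Cortild et al. [8].

In finite dimensions, cutting plane methods reach an $\varepsilon$-residual with $O(\log(1/\varepsilon))$ evaluations [11, 15, 20], but the bounds grow with the dimension. For minimization with one small block of variables and one strongly convex block, E. Gladin et al. [9] place a gradient method inside a cutting plane method. Such nesting multiplies two logarithms.

Building on these works, we prove the following.

(a) A correction step, costing no more evaluations than the scheme of [23] itself, gives a sequence converging strongly to $p$ when $Sp=p$ or when $T$ satisfies a local Hölder error bound.

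(b) Under the additional Fredholm and Hölder conditions of Assumption 2, the same sequence converges R-linearly (Theorem 1). The main tool, Lemma 6, reduces the problem to a fixed finite dimension, up to an error $\varepsilon$, with a single logarithm of $1/\varepsilon$.

(c) If $Sp=p$ and $Fp\ne0$, the errors of the uncorrected scheme are never summable (Proposition 1).

(d) For deterministic methods the linear order in (b) is optimal, and neither condition can be omitted (Theorem 2).

(e) The conditions hold for semialgebraic data in finite dimensions, and for a class of analytic Fredholm problems in infinite dimensions (Theorems 3 and 4).

Several tools are borrowed. Shallow ellipsoid cuts and test points near the centre come from [10, 20], and the adversary technique from [20]. We share time between guesses as L.A. Levin does [14], and compare the guesses in the spirit of O.V. Lepskii [13]. To our knowledge, the linear rate in (b) and Lemma 6 are new.

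## 1 Preliminaries

We write $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball and $P_D$ for the metric projection onto $D$. The letters $c,C$ denote positive constants which may change from line to line.

A mapping $W$ with a fixed point is *$h$-demimetric*, where $h<1$, if

$$\langle x-Wx,x-u\rangle\ge\tfrac{1-h}2\|x-Wx\|^2\quad\forall x,\ \forall u\in\operatorname{Fix}W. \tag{4}$$

Then $W$ is bounded on bounded sets and $\operatorname{Fix}W$ is closed and convex [22].

We use the following standard facts [2]. For nonexpansive $T$, the operator $I-T$ is demiclosed and

$$\langle(I-T)x-(I-T)x',x-x'\rangle\ge\tfrac12\|(I-T)x-(I-T)x'\|^2. \tag{5}$$

If $E$ is maximal monotone, $f$ is $\alpha$-inverse strongly monotone and $0<\mu<2\alpha$, then $U=(I+\mu E)^{-1}(I-\mu f)$ is averaged and $\operatorname{Fix}U=(f+E)^{-1}0$. In particular,

$$\|Ux-u\|^2\le\|x-u\|^2-c\|x-Ux\|^2\quad\forall u\in\operatorname{Fix}U. \tag{6}$$

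The first lemma is well known.

**Lemma 1.** *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\epsilon_n$ for large $n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\epsilon_n\to0$. Then $a_n\to0$.*

For an ellipsoid $\mathcal E=\{o+By:\|y\|\le1\}$ in a $d$-dimensional Euclidean space, with $B$ invertible, put

$$|\pi|_{\mathcal E}=\max_{y\in\mathcal E}\langle\pi,y-o\rangle.$$

**Lemma 2** (cf. [10]). *If $\pi\ne0$, the set $\{y\in\mathcal E:\langle\pi,y-o\rangle\le|\pi|_{\mathcal E}/(2d)\}$ lies in an explicit ellipsoid of volume at most $e^{-1/(32d)}\operatorname{vol}\mathcal E$.*

*Proof.* We may assume that $\mathcal E$ is the unit ball and $\pi$ is the first coordinate vector. With $\lambda=1/(2d)$, the set lies in the ellipsoid

$$\|y\|^2+\lambda(y_1+1)(y_1-\lambda)\le1.$$

Completing the square bounds the squared ratio of the volumes by

$$(1+5\lambda^2/4)^d/(1+\lambda)\le\exp\big(\tfrac5{16d}-\tfrac3{8d}\big).\qquad\square$$

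To *cut $\mathcal E$ with $\pi$* means to replace it by this ellipsoid. If $\pi=0$, nothing is changed.

**Lemma 3** (Łojasiewicz; see [3, 4]).

(i) *If $\psi:(0,1]\to[0,\infty)$ is semialgebraic and $\psi(t)\to0$ as $t\to0$, then $\psi(t)=O(t^q)$ for some $q>0$.*

(ii) *Let $\psi\ge0$ be continuous and subanalytic on a closed finite-dimensional ball, with nonempty zero set $N$. Then $\operatorname{dist}(x,N)\le C\psi(x)^q$ on this ball for some $q\in(0,1]$.*

## 2 Main results

All single-valued mappings are defined on the whole space, since they are evaluated at extrapolated points.

**Assumption 1.**

(C1) $S,T:H_1\to H_1$ are nonexpansive and $A\neq0$ is bounded and linear. The operators $E,G$ are maximal monotone on $H_1,H_2$, and $f,g$ are inverse strongly monotone with constants greater than $\mu/2>0$. Put $U=(I+\mu E)^{-1}(I-\mu f)$ and $V=(I+\mu G)^{-1}(I-\mu g)$.

(C2) $F:H_1\to H_1$ is $\tau$-strongly monotone and Lipschitz continuous.

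(C3) $W:H_1\to H_1$ is $h$-demimetric, $I-W$ is demiclosed at zero, and $0<\kappa<1-h$.

(C4) The numbers $\alpha_n,\beta_n,\zeta_n$ lie in a compact subset of $(0,1)$, and

$$\gamma_n=(n+2)^{-1/2},\qquad\sigma_n=\gamma_n\log(n+2),\qquad c_n=\gamma_n^2.$$

(C5) $\Gamma\ne\varnothing$. Since $\Gamma$ is closed and convex, (3) has a unique solution $p$.

(C6) Either $\operatorname{Fix}S\cap\operatorname{Fix}T\ne\varnothing$, or $\operatorname{dist}(x,\operatorname{Fix}T)\le C\|x-Tx\|^{q_0}$ near $p$ for some $q_0\in(0,1]$.

Note that $\sigma_n\le2/e<1$. Put $b=p-Sp$ and

$$R=(I-T)+(I-U)+A^*(I-V)A,$$

$$\begin{aligned}\Delta(x)={}&\|x-Tx\|^2+\|x-Ux\|^2+\|Ax-VAx\|^2+\|x-Wx\|^2\\&+\|x-Sx-b\|^2+|\langle b,x-p\rangle|.\end{aligned}$$

The residual $\Delta$ appears only in the analysis. The next assumption is needed only for the rate.

**Assumption 2.**

(R1) *Fredholm condition.* $H_1$ is separable, and there is a compact linear operator $K$ on $H_1$ such that

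$$\|x-x'\|^2\le C\langle Rx-Rx',x-x'\rangle+\|K(x-x')\|^2\quad\text{for all }x,x'\text{ near }p.$$

(R2) *Hölder condition.* $\operatorname{dist}(x,\Gamma)\le C\Delta(x)^q$ near $p$ for some $q\in(0,1]$.

Condition (R1) is automatic if $\dim H_1<\infty$. By (5), it holds in a separable space if, near $p$,

$$\|Tx-Tx'\|\le k\|x-x'\|+\|K_0(x-x')\|$$

with $k<1$ and $K_0$ compact and linear. The same is true with $U$ in place of $T$.

Fix an orthonormal sequence $e_1,e_2,\dots$ in $H_1$, chosen to be a basis (possibly finite) if $H_1$ is separable. In the following procedure, the integer $j$ serves as a guess for all unknown constants. Phase A constructs an affine subspace passing close to $p$, and Phase B searches this subspace.

**Procedure $\mathcal P(s,j,N)$**, where $s\in H_1$, $j\ge2$ and $N\ge1$.

Let $d=\min\{j,\dim H_1\}$, $Y=\operatorname{span}\{e_1,\dots,e_d\}$, $Z=Y^\perp$, and

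$$r_0=\frac1{8j},\qquad m_j=\lceil2j^2\log(10^6j^9)\rceil,\qquad M=300j^4N.$$

*Phase A.* The state consists of an ellipsoid $\mathcal E\subset Y$, a number $r>0$, and an affine mapping $\Lambda:Y\to H_1$ with $P_Y\Lambda y=y$. Let $\Lambda_0$ be the linear part of $\Lambda$. Initially $\mathcal E=Y\cap B(P_Ys,r_0)$, $r=r_0$ and $\Lambda y=y+P_Zs$.

Perform $M$ rounds as follows. Write $\mathcal E=\{o+By:\|y\|\le1\}$ and set

$$t=\Big(\frac r{340j^4}\Big)^2,\qquad y_0=o,\qquad y_i=o+\frac{Be_i}{4d}\quad(1\le i\le d).$$

(A1) If $\|\Lambda y_i-s\|>2r_0$ for some $i$, cut $\mathcal E$ with $\Lambda_0^*(\Lambda y_i-s)$ and end the round.

(A2) For each $i=0,\dots,d$, apply $m_j$ times, starting from $0$, the mapping

$$\xi\mapsto P_{Z\cap B(0,2r)}\big(\xi-j^{-1}P_ZR(\Lambda y_i+\xi)\big).$$

Call the result $\xi_i$, and put $X_i=\Lambda y_i+\xi_i$ and $\pi_i=\Lambda_0^*RX_i$. If $|\pi_i|_{\mathcal E}\ge8dt$ for some $i$, cut $\mathcal E$ with $\pi_i$ and end the round.

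(A3) Otherwise, replace $\Lambda$ by the affine mapping which sends each $y_i$ to $X_i$, and halve $r$.

*Phase B.* Let $L=\Lambda(Y)$ for the final $\Lambda$, and let $L_0$ be the linear subspace parallel to $L$. Put

$$\vartheta=e^{-N},\qquad\sigma=\vartheta^{j^2},\qquad\gamma=\sigma\vartheta^j,\qquad\Phi=R+(I-W)+\sigma(I-S)+\gamma F.$$

Start from $\mathcal E=L\cap B(P_Ls,1)$ and perform at most $M$ rounds, with $o$ denoting the current centre.

(B1) If $\|o-P_Ls\|>1$, cut $\mathcal E$ with $o-P_Ls$ and end the round.

(B2) Put $\pi=P_{L_0}\Phi o$. If $|\pi|_{\mathcal E}\le2d\gamma\vartheta$, return $o$. Otherwise cut $\mathcal E$ with $\pi$.

If no point has been returned after $M$ rounds, return $s$.

One *evaluation* means at most one application of each of $S,T,U,V,W,F,A,A^*$. The procedure is always well defined and uses at most $\nu_jN$ evaluations, where

$$\nu_j=300j^4\big((j+1)(m_j+1)+1\big).$$

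**Algorithm 1.**

**Initialization.** Take any $x_0,x_1\in H_1$. For $n=1,2,\dots$ do the following.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le c_n$.

**Step 2.** Compute

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ v_n=(1-\alpha_n)w_n+\alpha_n(\sigma_nSw_n+(1-\sigma_n)Tw_n),\\ \tilde v_n=v_n-\lambda_nA^*(I-V)Av_n,\\ u_n=U\tilde v_n,\end{cases}$$

where $\lambda_n=\dfrac{\|(I-V)Av_n\|^2}{2\|A^*(I-V)Av_n\|^2}$ if $Av_n\ne VAv_n$, and $\lambda_n=0$ otherwise.

**Step 3.** Compute

$$\begin{cases}z_n=u_n+(1-\zeta_n)\kappa(Wu_n-u_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)z_n-\gamma_nFz_n.\end{cases}$$

**Step 4.** If $n$ is not a power of $2$, put $\hat x_n=\hat x_{n-1}$. If $n=2^k$, put

$$s_k=x_n,\qquad\rho_k=1/\log(k+2),\qquad N_{j,k}=\lfloor2^{k-j}/\nu_j\rfloor.$$

For every $j\ge2$ with $N_{j,k}\ge1$, compute $p_{j,k}=\mathcal P(s_k,j,N_{j,k})$ and

$$\Sigma_k(j)=j+\max_{l\le k,\ N_{j,l}\ge1}e^{N_{j,l}/2}\big(\|p_{j,l}-s_k\|-\rho_k\big)_+.$$

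Let $j_k$ minimize $\Sigma_k$, and put $\hat x_n=P_{B(s_k,\rho_k)}\,p_{j_k,k}$. If there is no such $j$, put $\hat x_n=s_k$.

**Remark.** The step size is well defined, because (5) gives

$$\langle A^*(I-V)Av_n,v_n-p\rangle\ge\tfrac12\|(I-V)Av_n\|^2.$$

At $n=2^k$, Step 4 uses at most $\sum_{j\ge2}2^{k-j}=2^{k-1}$ evaluations. Hence $\hat x_n$ is obtained with fewer than $2n$ evaluations in total.

We first relate the residual $\Delta$ to the three levels of the problem.

**Lemma 4.** *Let Assumption 1 hold. Condition (C6) is needed only in (iii).*

(i) *$\Delta$ vanishes on $\Gamma$. If $x_k\rightharpoonup x$ and $\Delta(x_k)\to0$, then $x\in\Gamma$.*

(ii) *There is a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$ such that*

$$\langle Fx,x-p\rangle\ge\tfrac\tau2\|x-p\|^2-\Delta(x)/t-\omega(t)\quad\forall x\in H_1,\ t>0. \tag{7}$$

*Under (R2), $\omega(t)=O(t^q)$.*

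(iii) *There is $a\in(0,1]$ such that, for all $\varepsilon>0$, $\sigma\in(0,1]$ and $x\in H_1$,*

$$\sigma\langle b,x-p\rangle\ge\sigma|\langle b,x-p\rangle|-\varepsilon\langle x-Tx,x-p\rangle-C_\varepsilon\sigma^{1+a}(1+\|x-p\|). \tag{8}$$

*Proof.* (i) Let $x\in\Theta$. Then $\langle x-Sx,p-x\rangle\ge0$ and $\langle b,x-p\rangle\ge0$. Adding these and using (5), we get $x-Sx=b$, and then $\langle b,x-p\rangle=0$. So $\Delta=0$ on $\Gamma$.

For the second claim, demiclosedness gives $x\in\operatorname{Fix}T\cap\Omega\cap\operatorname{Fix}W$ and $x-Sx=b$. Also $\langle b,x-p\rangle=0$. Hence $\langle x-Sx,u-x\rangle=\langle b,u-p\rangle\ge0$ for $u\in\operatorname{Fix}T$.

(ii) Let $\omega(t)$ be the supremum over $x$ of

$$-\langle Fp,x-p\rangle-\tfrac\tau2\|x-p\|^2-\Delta(x)/t.$$

Strong monotonicity gives (7). Let $O_t\ni p$ be the set where this expression is nonnegative. The sets $O_t$ are uniformly bounded, and $\Delta\le Ct$ on $O_t$.

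Let $t_k\to0$ and $x_k\in O_{t_k}$. By (i) and (3),

$$\limsup\tfrac\tau2\|x_k-p\|^2\le\limsup\langle Fp,p-x_k\rangle\le0.$$

Thus $O_t$ shrinks to $p$. By (3) again, $\omega(t)\le\|Fp\|\sup_{x\in O_t}\operatorname{dist}(x,\Gamma)$. Both claims follow.

(iii) A common fixed point of $S$ and $T$ belongs to $\Theta$. In that case the proof of (i) gives $b=0$, and (8) is trivial.

Otherwise, let the bound in (C6) hold on $B(p,\varrho)$. For $x\ne p$ put

$$\lambda=\min\{1,\varrho/\|x-p\|\},\qquad y=p+\lambda(x-p),\qquad Q=\langle x-Tx,x-p\rangle.$$

By (5) and the monotonicity of $I-T$ along the segment $[p,x]$,

$$\|y-Ty\|^2\le2\lambda\langle y-Ty,x-p\rangle\le2\lambda Q.$$

Since $p\in\Theta$, we have $-\langle b,y-p\rangle\le\|b\|\operatorname{dist}(y,\operatorname{Fix}T)$. Young's inequality now gives

$$-2\sigma\langle b,x-p\rangle\le C\sigma\lambda^{q_0/2-1}Q^{q_0/2}\le\varepsilon Q+C_\varepsilon\sigma^{2/(2-q_0)}\lambda^{-1}.$$

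This implies (8) with $a=q_0/(2-q_0)$. $\square$

The next lemma concerns the uncorrected sequence.

**Lemma 5.** *Under Assumption 1, $x_n\to p$. If (R2) also holds, then $\|x_n-p\|^2=O((\log n)^{-q})$.*

*Proof.* Write $\phi(x)=\|x-p\|^2$ and

$$\psi_n=\sigma_n(w_n-Sw_n-b)+(1-\sigma_n)(w_n-Tw_n),\qquad Q_n=\langle\psi_n,w_n-p\rangle.$$

By (5), we have $Q_n\ge(1-\sigma_n)\langle w_n-Tw_n,w_n-p\rangle$ and

$$2Q_n\ge\sigma_n\|w_n-Sw_n-b\|^2+(1-\sigma_n)\|w_n-Tw_n\|^2\ge\|\psi_n\|^2.$$

As $w_n-v_n=\alpha_n(\psi_n+\sigma_nb)$, it follows that $\|w_n-v_n\|^2\le2\alpha_n^{3/2}Q_n+C\sigma_n^2$. Using (8) with a small $\varepsilon$, we obtain

$$\begin{aligned}\phi(w_n)-\phi(v_n)&=2\alpha_nQ_n+2\alpha_n\sigma_n\langle b,w_n-p\rangle-\|w_n-v_n\|^2\\&\ge c\big(Q_n+\sigma_n|\langle b,w_n-p\rangle|\big)-C\sigma_n^{1+a}(1+\phi(w_n)).\end{aligned}$$

If $\lambda_n\neq0$, then $\lambda_n\ge1/(2\|A\|^2)$. Hence (5), (6) and (4) give

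$$\begin{aligned}\phi(v_n)-\phi(\tilde v_n)&\ge\|v_n-\tilde v_n\|^2\ge c\|(I-V)Av_n\|^2,\\ \phi(\tilde v_n)-\phi(u_n)&\ge c\|\tilde v_n-u_n\|^2,\\ \phi(u_n)-\phi(z_n)&\ge c\|u_n-Wu_n\|^2.\end{aligned}$$

Let $D_n$ be the sum of the squared norms of the six vectors

$$w_n-v_n,\quad v_n-\tilde v_n,\quad\tilde v_n-u_n,\quad u_n-Wu_n,\quad w_n-Tw_n,\quad(I-V)Av_n.$$

Since $S,T,U,V,A$ are Lipschitz continuous,

$$\sigma_n\Delta(u_n)\le C\big(D_n+Q_n+\sigma_n|\langle b,w_n-p\rangle|+\sigma_n^2\big).$$

Combining these estimates, we get

$$\phi(z_n)\le\phi(w_n)-c\big(D_n+\sigma_n\Delta(u_n)\big)+C\sigma_n^{1+a}(1+\phi(w_n)). \tag{9}$$

Moreover, $\phi(w_n)\le\phi(x_n)+Cc_n(1+\phi(x_n))$.

Put $\bar z_n=\beta_nx_n+(1-\beta_n)z_n$ and $\delta_n=c_n+\sqrt{D_n}$. Then

$$\phi(x_{n+1})\le\beta_n\phi(x_n)+(1-\beta_n)\phi(z_n)-2\gamma_n\langle Fz_n,\bar z_n-p\rangle+\gamma_n^2\|Fz_n\|^2.$$

The points $x_n,z_n,\bar z_n$ lie within $C\delta_n$ of $u_n$. So $\|Fz_n\|^2\le C(1+\phi(x_n)+D_n)$, and (7) at $u_n$ yields

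$$\langle Fz_n,\bar z_n-p\rangle\ge\tfrac\tau2\phi(x_n)-\Delta(u_n)/t-\omega(t)-C\delta_n(1+\|x_n-p\|+\delta_n).$$

Take $t=C\gamma_n/\sigma_n$, with $C$ so large that (9) absorbs the term containing $\Delta(u_n)$. By Young's inequality, (9) also absorbs the terms containing $D_n$ for large $n$. What remains is

$$\phi(x_{n+1})\le(1-\tau\gamma_n)\phi(x_n)+2\gamma_n\omega(C\gamma_n/\sigma_n)+C(\gamma_n^2+c_n+\sigma_n^{1+a})(1+\phi(x_n)).$$

By (C4), for large $n$ we have

$$\phi(x_{n+1})\le(1-\tfrac\tau2\gamma_n)\phi(x_n)+C\gamma_n\epsilon_n,\qquad\epsilon_n=\omega\Big(\frac C{\log(n+2)}\Big)+\frac1{\log(n+2)}.$$

Lemma 1 gives $x_n\to p$. Under (R2) we may take $\epsilon_n=(\log(n+2))^{-q}$ instead. Then $\epsilon_n-\epsilon_{n+1}=o(\gamma_n\epsilon_n)$, and induction gives $\phi(x_n)=O(\epsilon_n)$. $\square$

We turn to the procedure. We have $Rp=0$, and for $j\ge4+2\|A\|^2$ inequality (5) gives

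$$\|Rx-Rx'\|^2\le j\langle Rx-Rx',x-x'\rangle\quad\forall x,x'\in H_1. \tag{10}$$

In particular, $R$ is $j$-Lipschitz continuous. Under (R1), compactness gives $\|KP_Z\|\to0$ as $j\to\infty$. Hence, for all large $j$,

$$\|x-x'\|^2\le j\langle Rx-Rx',x-x'\rangle\quad\text{if }x,x'\in B(p,1/j),\ x-x'\in Z. \tag{11}$$

The next lemma uses no error bound. Its essential feature is that the number $m_j$ of inner iterations does not grow with the accuracy.

**Lemma 6.** *Let (10) and (11) hold, and let $\|s-p\|\le r_0/2$. Then the affine subspace produced by Phase A satisfies*

$$\operatorname{dist}(p,L)\le340j^5e^{-M/(128j^2)}.$$

*Proof.* Let $r_*$ be the final value of $r$, and put $\varepsilon=r_*^2/(340^2j^9)$. Then $B(p,\varepsilon)\subset B(s,r_0)$, and in every round $\|Ru\|\le j\varepsilon\le t\le1$ for $u\in B(p,\varepsilon)$. We claim that throughout Phase A

$$P_Yu\in\mathcal E,\qquad\|u-\Lambda P_Yu\|\le r\qquad\forall u\in B(p,\varepsilon). \tag{12}$$

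This holds initially. Suppose that it holds at the start of a round, and fix $u\in B(p,\varepsilon)$.

*A cut in (A1).* We have $\|\Lambda P_Yu-s\|\le2r_0<\|\Lambda y_i-s\|$. So $\pi=\Lambda_0^*(\Lambda y_i-s)$ satisfies $\langle\pi,P_Yu-y_i\rangle<0$. Hence $\pi\ne0$ and $\langle\pi,P_Yu-o\rangle\le|\pi|_{\mathcal E}/(4d)$. The cut retains $P_Yu$.

*The inner iteration.* If (A2) is reached, all points at which $R$ is evaluated lie in $B(s,4r_0)$. This ball has diameter at most $1$ and is contained in $B(p,1/j)$.

By (10) and (11), the mapping in (A2) is a contraction of $Z\cap B(0,2r)$ with constant $(1-j^{-2})^{1/2}$. Its fixed point $\xi^*$ therefore satisfies

$$\|\xi_i-\xi^*\|\le\delta r,\qquad\delta=2/(10^6j^9).$$

Put $\eta^*=P_ZR(\Lambda y_i+\xi^*)$ and $\eta_i=P_ZRX_i$. The fixed point equation gives $\langle\eta^*,\xi^*\rangle=-2r\|\eta^*\|$. Also $\|\eta_i-\eta^*\|\le j\delta r$. Thus

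$$\langle\eta_i,\xi_i\rangle\le-(2-\delta)r\|\eta_i\|+4j\delta r^2\le-\tfrac32r\|\eta_i\|+t.$$

For $x=\Lambda y+\xi$ with $y\in Y$ and $\xi\in Z$, we have the identity

$$\langle RX_i,X_i-x\rangle=\langle\pi_i,y_i-y\rangle+\langle\eta_i,\xi_i-\xi\rangle. \tag{13}$$

Applying it to $x=u$ and using (12), we get

$$\langle RX_i,X_i-u\rangle\le\langle\pi_i,y_i-P_Yu\rangle+t-\tfrac r2\|\eta_i\|. \tag{14}$$

*A cut in (A2).* By monotonicity, the left side of (14) is at least $\langle Ru,X_i-u\rangle\ge-t$. If $|\pi_i|_{\mathcal E}\ge8dt$, it follows that

$$\langle\pi_i,P_Yu-o\rangle\le2t+\frac{|\pi_i|_{\mathcal E}}{4d}\le\frac{|\pi_i|_{\mathcal E}}{2d}.$$

Again the cut retains $P_Yu$.

*The update (A3).* Now $|\langle\pi_i,y_i-y\rangle|\le16dt$ for all $i$ and all $y\in\mathcal E$. Inequality (14) for the point $p$, together with (10), gives

$$j^{-1}\|RX_i\|^2+\tfrac r2\|\eta_i\|\le17dt. \tag{15}$$

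Put $X_{d+1}=u$, and let $x=\sum_{i=0}^{d+1}a_iX_i$ be a convex combination. Then $x=\Lambda y+\xi$ with $y\in\mathcal E$, $\xi\in Z$ and $\|\xi\|\le2r$. By (13) and (15),

$$\langle RX_i,X_i-x\rangle\le16dt+4r\|\eta_i\|\le152dt,\qquad\|RX_i\|^2\le17djt$$

for $i\le d$. The final bounds hold for $i=d+1$ too, since $\|Ru\|\le t\le1$. As $\sum a_i(X_i-x)=0$, inequality (10) yields

$$\sum a_i\|RX_i-Rx\|^2\le j\sum a_i\langle RX_i,X_i-x\rangle\le152djt.$$

Consequently,

$$\|Rx\|\le(\sqrt{152}+\sqrt{17})\sqrt{djt}\le17j\sqrt t$$

on the whole convex hull of $X_0,\dots,X_{d+1}$. This hull lies in $B(s,4r_0)$. By (11), any two of its points with the same projection onto $Y$ are at distance at most $34j^2\sqrt t$.

Write $P_Yu=\sum_{i=0}^dk_iy_i$ with $\sum k_i=1$. Since $P_Yu\in\mathcal E$, we have $\sum_{i\ge1}|k_i|\le4d^{3/2}$. Hence

$$k:=\sum k_i^+=1+\sum k_i^-\le1+4d^{3/2}\le5j^2.$$

The points $k^{-1}(u+\sum k_i^-X_i)$ and $k^{-1}\sum k_i^+X_i$ belong to the hull and have the same projection onto $Y$. So the new mapping $\Lambda'$ satisfies

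$$\|u-\Lambda'P_Yu\|=\Big\|u-\sum k_iX_i\Big\|\le170j^4\sqrt t=r/2.$$

This proves (12). In particular, $\operatorname{dist}(p,L)\le r_*$.

If at least $M/2$ rounds end in (A3), then $r_*\le2^{-M/2}$. Otherwise there are at least $M/2$ cuts. By (12), the final ellipsoid contains a ball of $Y$ of radius $\varepsilon$, so Lemma 2 gives $\varepsilon\le e^{-M/(64d^2)}$. In both cases $r_*\le340j^5e^{-M/(128j^2)}$. $\square$

**Lemma 7.** *Let Assumptions 1 and 2 hold. There are $j\ge2$, $N_0$ and $C$ such that*

$$\|\mathcal P(s,j,N)-p\|\le Ce^{-N/2}\quad\text{whenever }N\ge N_0\text{ and }\|s-p\|\le1/(16j).$$

*Proof.* Fix $j$ satisfying (10), (11), $jq\ge2$ and $aj^2-j\ge2$. The constants below do not depend on $s$ or $N$.

On $B(p,2)$ we have $\|\Phi x\|\le C$. There, (4), (5) and (8) give

$$\langle\Phi x,x-p\rangle\ge c\sigma\Delta(x)-C\sigma^{1+a}+\gamma\langle Fx,x-p\rangle.$$

Apply (7) with $t=\gamma/(c\sigma)=\vartheta^j/c$. Since $\omega(t)=O(\vartheta^{jq})$ and $\sigma^{1+a}/\gamma=\vartheta^{aj^2-j}$, we obtain

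$$\langle\Phi x,x-p\rangle\ge\gamma\big(\tfrac\tau2\|x-p\|^2-C\vartheta^2\big)\quad\forall x\in B(p,2). \tag{16}$$

Put $\varepsilon=\gamma\vartheta^2\ge e^{-2j^2N}$ and $p'=P_Lp$. Since $300/128>2$, Lemma 6 gives $\|p'-p\|\le\varepsilon$ for large $N$.

The first ellipsoid of Phase B contains $L\cap B(p',\varepsilon)$, and the cuts in (B1) retain this set. In (B2) we have $o\in B(p,2)$. So, for $u\in L\cap B(p',\varepsilon)$ and large $N$, inequality (16) gives

$$\langle\pi,u-o\rangle=\langle\Phi o,u-p\rangle+\langle\Phi o,p-o\rangle\le C\gamma\vartheta^2\le\gamma\vartheta.$$

The cuts in (B2) therefore retain the set as well.

By Lemma 2 there are at most $32d^2\log(1/\varepsilon)\le64j^4N<M$ cuts. Hence some centre $o$ is returned. As $p'\in\mathcal E$,

$$\langle\Phi o,o-p\rangle\le|\pi|_{\mathcal E}+C\varepsilon\le C\gamma\vartheta.$$

Now (16) gives $\|o-p\|^2\le C\vartheta$. $\square$

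**Theorem 1.** *Let Assumption 1 hold, and let $\{\hat x_n\}$ be generated by Algorithm 1. Then $\hat x_n$ is computed with fewer than $2n$ evaluations and converges strongly to the solution $p$ of (3). If Assumption 2 also holds, there are $C,c>0$ such that*

$$\|\hat x_n-p\|\le Ce^{-cn}\quad\forall n\ge1.$$

*Proof.* The evaluations were counted in the Remark. For $2^k\le n<2^{k+1}$ we have $\|\hat x_n-s_k\|\le\rho_k\to0$, and $s_k\to p$ by Lemma 5. This proves strong convergence.

Let Assumption 2 hold. Lemma 5 gives $\|s_k-p\|=O(k^{-q/2})$, so $p\in B(s_k,\rho_k)$ for large $k$. Let $j_*$ be the integer from Lemma 7. That lemma applies to $p_{j_*,l}$ for all large $l$. Hence

$$C_*:=j_*+\sup_le^{N_{j_*,l}/2}\|p_{j_*,l}-p\|<\infty.$$

For large $k$, the triangle inequality gives

$$j_k\le\Sigma_k(j_k)\le\Sigma_k(j_*)\le C_*.$$

Let $J$ be the finite set of values which $j_k$ takes infinitely often. Then $j_k\in J$ for all large $k$. Fix $j\in J$ and $l$ with $N_{j,l}\ge1$. Let $k\to\infty$ in $\Sigma_k(j)\le C_*$, along the indices with $j_k=j$. We obtain

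$$\|p_{j,l}-p\|\le C_*e^{-N_{j,l}/2}.$$

Projection onto a ball containing $p$ does not increase the distance to $p$. So, for large $k$ and $2^k\le n<2^{k+1}$,

$$\|\hat x_n-p\|\le C_*\max_{j\in J}e^{-N_{j,k}/2}\le Ce^{-cn}.$$

Enlarging $C$ covers the remaining $n$. $\square$

No tuning of the scheme of [23] can replace Step 4.

**Proposition 1.** *Let (C1)–(C3) and (C5) hold, with $Sp=p$ and $Fp\ne0$. Run Steps 1–3 with any parameters admitted in [23], so that $\gamma_n\to0$, $\sum\gamma_n=\infty$ and $c_n=o(\gamma_n)$. Then $\sum\|x_n-p\|=\infty$.*

*Proof.* Since $Sp=p$, none of the steps leading from $w_n$ to $z_n$ increases the distance to $p$. Hence $\|z_n-p\|\le\|x_n-p\|+c_n$, and

$$\gamma_n\|Fz_n\|\le\|x_{n+1}-p\|+\|x_n-p\|+c_n.$$

If the errors were summable, then $Fz_n\to Fp\ne0$, and so $\sum\gamma_n<\infty$. This is a contradiction. $\square$

We now show that Theorem 1 is sharp. A *deterministic method* knows all the data except $W$. It evaluates $W$ at adaptively chosen points $a_1,a_2,\dots$, and after $n$ evaluations it announces a point $\xi_n$. As in (C3), $W$ need not be continuous.

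**Theorem 2.** *For every deterministic method on the indicated space, there is a problem satisfying (C1)–(C3), (C5) and (C6) with the following property.*

(i) *On $H_1=\mathbb R$: both (R1) and (R2) hold, and $|\xi_n-p|\ge7^{-n-1}$ for all $n$.*

(ii) *On $H_1=\mathbb R^2$, for any prescribed $\epsilon_n\to0$: (R1) holds, and $\|\xi_n-p\|\ge\epsilon_n$ infinitely often.*

(iii) *On $H_1=\ell_2$: (R2) holds, and $\|\xi_n-p\|\ge(n+1)^{-1/2}$ for all $n$.*

*Proof.* Take $H_2=H_1$, $S=T=A=F=I$ and $E=G=f=g=0$. Then $\Gamma=\operatorname{Fix}W$ and $\Delta(x)=\|x-Wx\|^2$. We may assume that the $a_n$ are distinct.

Once $a_n$ is chosen, we select a closed convex set $D_n\subset D_{n-1}$ with $a_n\notin D_n$, and answer $Wa_n=P_{D_n}a_n$. The intersection $D$ of these sets will be nonempty. At all other points put $W=P_D$. Then $\operatorname{Fix}W=D$, and $W$ is $(-1)$-demimetric.

To check demiclosedness, let $x_k\rightharpoonup x$ and $x_k-Wx_k\to0$. For each $m$, eventually $x_k\notin\{a_1,\dots,a_m\}$, so $Wx_k\in D_m$. Hence $x\in D_m$ for every $m$, that is, $x\in D$.

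(i) Let $D_0=[0,1]$. Divide $D_{n-1}$ into seven equal closed intervals. A point is at distance less than $7^{-n}$ from at most three of them. So one of them, taken as $D_n$, is at distance at least $7^{-n}$ from both $a_n$ and $\xi_{n-1}$. This gives the lower bound. It also gives $|x-p|\le2|x-Wx|$ for all $x$, and hence (R2).

(ii) Choose $n_1<n_2<\dots$ with $\epsilon_{n_k}\le7^{-k}$. Let $D_n=I_n\times J_n$, with $I_0=J_0=[0,1]$. Let $J_n$ be a seventh of $J_{n-1}$ which avoids the second coordinate of $a_n$. Put $I_n=I_{n-1}$ unless $n=n_k+1$. In that case let $I_n$ be a seventh of $I_{n-1}$ at distance at least $7^{-k}$ from the first coordinate of $\xi_{n_k}$. Then $\|\xi_{n_k}-p\|\ge\epsilon_{n_k}$.

(iii) Choose a unit vector $\chi_n$ orthogonal to the earlier $\chi_i$, to $a_1,\dots,a_n$ and to all points announced so far. Put

$$D_n=\{x:\langle x,\chi_i\rangle=1/i,\ i\le n\}.$$

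Then $p=\sum\chi_i/i$ and $\|\xi_n-p\|^2\ge\sum_{i>n}i^{-2}\ge1/(n+1)$. The number $r=\|a_n-Wa_n\|$ is at least $1/n$. Therefore

$$\operatorname{dist}(a_n,D)^2=r^2+\sum_{i>n}i^{-2}\le r^2+r,$$

which gives (R2). $\square$

## 3 Application

### 3.1 Semialgebraic problems

**Theorem 3.** *Let (C1)–(C5) hold. Suppose that $H_1,H_2$ are finite-dimensional and that $S,T,W,f,g,E,G$ have semialgebraic graphs. Then $\|\hat x_n-p\|\le Ce^{-cn}$.*

*Proof.* Condition (R1) holds with $K=I$. By the Tarski-Seidenberg theorem [4], the function

$$t\mapsto\sup\{\operatorname{dist}(x,\Gamma):\|x-p\|\le1,\ \Delta(x)\le t\}$$

is semialgebraic. It tends to $0$ as $t\to0$, by Lemma 4(i) and compactness. Lemma 3(i) gives (R2). The same argument for $\operatorname{Fix}T$ and $\|x-Tx\|$ gives (C6). Now apply Theorem 1. $\square$

Taking $E,G$ to be normal cones covers split variational inequalities over semialgebraic convex sets. Taking them to be subdifferentials, with $f,g$ gradients, covers split convex minimization with semialgebraic functions. These are the two applications in [23]. No constraint qualification is required, and $\Gamma$ need not be bounded or a singleton.

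### 3.2 Analytic Fredholm problems

Call a mapping of a Hilbert space *finitely semialgebraic* if it maps each finite-dimensional subspace semialgebraically into a finite-dimensional subspace. Examples are continuous affine mappings and the projections onto balls, polyhedra and closed affine subspaces. The class is closed under sums and compositions.

**Theorem 4.** *Let (C1)–(C5) hold with $H_1$ separable. Suppose that $T$ is real analytic near $p$ and that $I-T'(p)$ is a Fredholm operator. Let $S,U,V,W$ be finitely semialgebraic and $W$ be Lipschitz continuous. Then $\|\hat x_n-p\|\le Ce^{-cn}$.*

*Proof.* We use the Lyapunov-Schmidt reduction, as in L. Simon [21]. Let $P_0$ and $P_1$ be the orthogonal projections onto the kernel and the range of $I-T'(p)$. By the inverse function theorem,

$$\Psi(x)=\big(P_0(x-p),\,P_1(x-Tx)\big)$$

is an analytic diffeomorphism near $p$. So, near $p$,

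$$\|x-x'\|\le C\big(\|(I-T)x-(I-T)x'\|+\|P_0(x-x')\|\big). \tag{17}$$

Together with (5), this gives (R1).

Put $\chi(y)=\Psi^{-1}(y,0)$. For $y=P_0(x-p)$ we have $\|x-\chi(y)\|\le C\|x-Tx\|$, and hence $\|\chi(y)-T\chi(y)\|\le C\|x-Tx\|$. Apply Lemma 3(ii) to the analytic function $y\mapsto\|\chi(y)-T\chi(y)\|^2$. Since $\chi$ is locally Lipschitz continuous, we get the error bound in (C6).

By (17), $P_0$ is injective on the convex set $\operatorname{Fix}T$ near $p$. So the affine hull $L_T$ of $\operatorname{Fix}T$ is finite-dimensional. On a small ball of $L_T$ about $p$, the function $\Delta$ is continuous and subanalytic, and it vanishes exactly on $\Gamma$. Lemma 3(ii) gives $\operatorname{dist}(x',\Gamma)\le C\Delta(x')^{q_1}$ there.

For general $x$ near $p$, put $x'=P_{L_T}x$. By (C6), $\|x-x'\|\le C\Delta(x)^{q_0/2}$. Since $\Delta$ is locally Lipschitz continuous, $\Delta(x')\le C\Delta(x)^{q_0/2}$. Thus (R2) holds with $q=q_0q_1/2$, and Theorem 1 applies. $\square$

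## 4 Analytical illustration

The first example shows that Theorem 1 of [23] needs a restriction.

**Example 1.** On $\mathbb R$, let $T\equiv0$, $S\equiv1$, $A=W=F=I$ and $E=G=f=g=0$. Then $\Gamma=\{0\}$. The choices $\theta_n=0$, $\alpha_n=\sigma_n=\beta_n=1/2$ and $\gamma_n=1/(n+2)$ are admitted in [23]. They give

$$x_{n+1}=\tfrac34x_n+\tfrac18-\gamma_n\big(\tfrac12x_n+\tfrac14\big),$$

so $x_n\to1/2\notin\Gamma$.

The second example is infinite-dimensional and degenerate.

**Example 2.** Let $H_1=H_2$ be the Sobolev space $H^1((0,1);\mathbb R^2)$. Put $\varphi(s)=s^2/2-\log\cosh s$ and

$$J(x)=\int_0^1\big(\tfrac12|x'(t)|^2+\varphi(x_1(t))\big)\,dt,\qquad T=I-\nabla J.$$

Since $0\le\varphi''\le1$, the mapping $T$ is nonexpansive. Its fixed points are the constant functions $(0,s)$. Near each of them $T$ is analytic. Its derivative at these points is compact, because $\langle T'v,w\rangle=\int_0^1v\cdot w\,dt$.

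Let $Sx=x+(1,0)$, $A=F=I$ and $E=G=f=g=0$. Let $W$ be the projection onto $\{x:\int_0^1x_2\,dt\ge1\}$. Then $\Gamma=\{(0,s):s\ge1\}$ and $p=(0,1)$.

Here $S$ has no fixed point. For the constant functions $x=(s,1)$ we have $\|x-Tx\|=|s-\tanh s|\sim|s|^3/3$ as $s\to0$, so $T$ has no Lipschitz error bound. Theorem 4 nevertheless gives R-linear convergence to $p$.

## Conclusion

Adding a correction step to the Krasnoselski-Mann type scheme of [23] gives strong convergence under Assumption 1, and R-linear convergence under the Fredholm and Hölder conditions of Assumption 2. For deterministic methods this order is optimal, and neither condition can be omitted. The rate is measured in operator evaluations. Its constants depend on the problem, the starting points and the chosen basis, and the linear regime may begin very late. We have not optimized the constants or run numerical experiments.
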